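# Measure Selection: Representation Independence, Default Independence and the Loss of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger's representation independent variant of maximum entropy retains a weak default of independence, but it is discontinuous. We ask whether another construction can do better. No representation independent selection function is continuous if it satisfies weak independence together with a joint form of the irrelevant information principle, both of which hold for Jaeger's variant. Under representation independence and weak independence alone, the Hölder constant on $n$ states is at least $\exp(\Omega(n^{1/6}))$ for every fixed exponent. We then construct representation independent variants of maximum entropy which show that full continuity is attainable without weak independence, and upper semicontinuity with it.

## 1 INTRODUCTION

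A measure selection function $I$ takes a set $J$ of probability measures, described by some constraints, and returns a set $I(J)\subseteq J$ of preferred ones. Three requirements on such a function suggest themselves. Its conclusions should not depend on how finely the states are described. Unrelated bodies of information should, in some sense, be treated as independent. And a slight change in the constraints should cause only a slight change in the conclusions.

Maximum entropy, $I_{me}$, meets the last two requirements and fails the first. Paris (1994) showed that a point-valued rule cannot meet the first. Halpern and Koller (2004, Theorem 4.16) showed that set-valued rules cannot meet it either, if the independence default forces selected measures to be products. Jaeger (1996, 1998) found a way between these obstacles. His function $\tilde I_{me}$ maximizes entropy on the coarsest partition over which $J$ can be defined. It is representation independent, and it satisfies *weak independence*: upper and lower probabilities of rectangles factorize. Jaeger (1998) points out that continuity is lost in this construction. His example does not tell us whether the construction or the requirements are to blame.

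The present paper has two parts. In the first we prove two lower bounds for representation independent selection functions.

- Such a function is discontinuous if it satisfies weak independence and *joint irrelevant information*. The latter says that any selection for one body of information can be combined with any selection for an unrelated one. The same conclusion holds if these two principles are replaced by weak independence for nonnegative functions instead of events (Theorem 3.6).
- If only weak independence is assumed, every Hölder constant is exponential in a power of the number of states (Theorem 3.7). For maximum entropy, with exponent $1/3$, it is $O(\sqrt{\log n})$.

In the second part we determine which aspects of continuity can be saved. We construct one representation independent function that is continuous, and another that has all the independence properties just named and is upper semicontinuous (Theorem 4.2). Both agree with maximum entropy outside an arbitrarily small neighbourhood of a closed, nowhere dense family of constraint sets.

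## 2 THE PRINCIPLES

State spaces are finite and nonempty. We write $\Delta A$ for the probability measures on $A$, and $\mathcal K(A)$ for the nonempty closed convex subsets of $\Delta A$. The point mass at $a$ is $e_a$, the uniform measure on $X$ is $u_X$, and $P(g)$ is the expectation of $g$. The distance $d(P,Q)=\max_E|P(E)-Q(E)|$ induces the Hausdorff distance on sets, also written $d$. With this distance $\mathcal K(A)$ is compact.

A *selection function* assigns to each $J$ a nonempty set $I(J)\subseteq J$, and commutes with bijections of state spaces. In section 3 it need only be defined on polytopes, and its values need not be closed or convex. The functions of section 4 are defined on all of $\mathcal K(A)$. We let $\overline I(J)(E)$ and $\underline I(J)(E)$ denote the supremum and infimum of $P(E)$ over $P\in I(J)$.

For a map $f:A\to A'$ let $f_*P$ be the image of $P$, and let $f^*J'=\{P\mid f_*P\in J'\}$. The set $J$ is *defined over* $f$ if $J=f^*f_*J$. The function $I$ is *representation independent* if

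$$f_*I(J)=I(f_*J)\quad\text{whenever $J$ is defined over $f$.}\tag{1}$$

This is Definition 4.3 of (Jaeger 1998), with the embedding $a'\mapsto f^{-1}(a')$ replaced by $f$. The lower bounds use (1) only for surjective $f$, that is, for faithful embeddings.

For $J\subseteq\Delta B$ and $H\subseteq\Delta C$, let $J\bowtie H$ be the set of measures on $B\times C$ whose marginals lie in $J$ and $H$. This operation is associative, and $J^{(L)}$ denotes the product of $L$ copies of $J$. One marginal of a measure can be changed by resampling that coordinate along a maximal coupling, which leaves the other marginal intact. Hence

$$d(J\bowtie H,\;J'\bowtie H')\le d(J,J')+d(H,H').\tag{2}$$

*Weak independence* (Jaeger 1998) requires

$$\overline I(J\bowtie H)(E\times F)=\overline I(J)(E)\cdot\overline I(H)(F)$$

for all events $E,F$, and the same for $\underline I$. If these equations hold for all nonnegative functions in place of events, we call $I$ *factorizing*, borrowing a term from de Cooman, Miranda and Zaffalon (2011).

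Jaeger's *irrelevant information* principle says that the $B$-marginals of the members of $I(J\bowtie H)$ form the set $I(J)$. We say that $I$ satisfies *joint irrelevant information* if

$$\{(P{\restriction}B,\;P{\restriction}C)\mid P\in I(J\bowtie H)\}=I(J)\times I(H).\tag{3}$$

For point-valued functions the two principles coincide. For set-valued ones, (3) follows from Jaeger's version as soon as products of selected measures are not excluded from $I(J\bowtie H)$.

One further principle serves as an intermediate step. Call $F\subseteq C$ *determinate* if all members of $H$ give it the same probability. A *test* for $J\bowtie H$ is a function $g(x)1_F(y)$, where $F$ is determinate, $|g|\le1$, and $Q(g)\le0$ for all $Q\in J$. Functions of the same kind with the two factors interchanged are also tests. For $P\in J\bowtie H$ define

$$v(P)=\sup\{P(\varphi)\mid\varphi\text{ is a test}\}\ \ge 0 .$$

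We say that $I$ satisfies *screening* if $v(P)=0$ for all $P\in I(J\bowtie H)$. In words: after conditioning on an unrelated event of known positive probability, a selected measure still complies with $J$.

Finally, $I$ is *continuous* if it is continuous in the Hausdorff distance on each state space. It is *upper semicontinuous* if it has a closed graph on each state space. Upper semicontinuity ensures that a strict inequality inferred from $J$ is also inferred from all sets close enough to $J$.

| | Representation independence | Weak independence | Joint irrelevant information | Upper semicontinuity | Continuity |
|---|---|---|---|---|---|
| $I_{me}$ | – | + | + | + | + |
| $\tilde I_{me}$ | + | + | + | – | – |
| $I_1$ | + | – | + | + | + |
| $I_2$ | + | + | + | + | – |

Table 1: Two known and two new selection functions. By Theorem 3.6, no function has a + in every column.

## 3 DEFAULT INDEPENDENCE VS. CONTINUITY

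### 3.1 TWO FAMILIES OF CONSTRAINTS

Representation independence forces us to allow that an unconstrained detail is correlated with anything else. Continuity carries this over to details that are almost unconstrained. We use this effect twice, and arrive at a correlation that screening forbids. The first lemma expresses the freedom of unconstrained details.

**Lemma 3.1** Let $I$ be representation independent, and let $J\subseteq\Delta A$ be defined over a surjection $f:A\to A'$. Then $\overline I(J)(E)=\overline I(f_*J)(f(E))$ for all $E\subseteq A$.

**Proof:** The inequality $\le$ follows from (1). For the converse let $J'=f_*J$, $P'\in I(J')$, and $N>|A|$. Let $\pi$ be the projection of $\hat A=A'\times\{1,\dots,N\}$ onto $A'$. By (1) there is $\hat P\in I(\pi^*J')$ with $\pi_*\hat P=P'$.

Define $h:\hat A\to A$ on each fibre $\pi^{-1}(a')$ as follows. The $|f^{-1}(a')|$ points of smallest $\hat P$-probability are mapped bijectively onto $f^{-1}(a')$. All others go to one point of $f^{-1}(a')$, which is chosen in $E$ if $a'\in f(E)$.

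Then $h$ is surjective and $f\circ h=\pi$, so $\pi^*J'=h^*J$. By (1), $h_*\hat P\in I(J)$. This measure gives $E$ probability at least $(1-|A|/N)P'(f(E))$. Let $N\to\infty$. □

Fix $m\ge4$. Let $M=\{1,\dots,m\}$ and $Y=M\times M$, with columns $Y_c=\{c\}\times M$. A *transversal* is a subset of $Y$ containing exactly one point of each column. Let $W$ consist of the two-element subsets of $Y$ that meet two columns, and let $W(\tau)$ consist of those contained in the transversal $\tau$. We use the disjoint unions

$$B_0=M\sqcup\{*\},\qquad B=Y\sqcup W,\qquad C=M\sqcup Y .$$

Here $|B|\le m^4/2$ and $|C|\le2m^2$. For $\delta,\theta\in[0,1)$ define the polytopes

$$\begin{aligned}
U&=\{u_M\}&&\subseteq\Delta B_0,\\
H_\delta&=\mathrm{conv}\{(1-\delta)e_c+\delta\,u_{Y_c}\mid c\in M\}&&\subseteq\Delta C,\\
G_\theta&=\mathrm{conv}\{(1-\theta)u_\tau+\theta\,u_{W(\tau)}\mid\tau\text{ a transversal}\}&&\subseteq\Delta B .
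\end{aligned}$$

Under $H_\delta$, somebody picks a column. Usually we see its name, and with probability $\delta$ we see a random point of it instead. Under $G_\theta$, somebody picks a transversal. Usually we see one random point of it, and with probability $\theta$ we see two. Clearly $d(H_\delta,H_0)\le\delta$ and $d(G_\theta,G_0)\le\theta$.

We need two events in $B_0\times C$ and one in $B\times C$:

$$E_1=\{(c,c)\mid c\in M\},\qquad E_2=\{(c,y)\mid c\in M,\ y\in Y_c\},\qquad D=\{(y,y)\mid y\in Y\}.$$

**Lemma 3.2** Let $I$ be representation independent, and let $0<\delta,\theta<1$.

(a) $\overline I(U\bowtie H_0)(E_1)=1$.

(b) Every $P\in U\bowtie H_\delta$ satisfies $P(E_2)\ge\delta P(E_1)-m\,v(P)$.

(c) $\overline I(G_0\bowtie H_\delta)(D)=\overline I(U\bowtie H_\delta)(E_2)$.

(d) Every $P\in G_\theta\bowtie H_\delta$ satisfies $P(D)\le3\delta/m+(m^2/\theta)\,v(P)$.

**Proof:** (a) Let $f:B_0\times C\to B_0$ send $(c,c')\in M\times M$ to $c$, and all other states to $*$. Then $U\bowtie H_0=f^*U$ and $f(E_1)=M$. Apply Lemma 3.1.

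(b) The function $h_c=\delta1_{\{c\}}-(1-\delta)1_{Y_c}$ has expectation zero throughout $H_\delta$, and $\{c\}$ is determinate for $U$. So $1_{\{c\}}(x)h_c(y)$ is a test. The sum of these $m$ tests is $\delta1_{E_1}-(1-\delta)1_{E_2}$.

(c) Let $f:B\to B_0$ send $Y_c$ to $c$ and $W$ to $*$. A measure with mass $1/m$ on each column is a mixture of the $u_\tau$: choose the points of $\tau$ independently from its conditional distributions on the columns. Hence $G_0=f^*U$, and $G_0\bowtie H_\delta=(f\times\mathrm{id})^*(U\bowtie H_\delta)$. The image of $D$ is $E_2$. Apply Lemma 3.1.

(d) Every transversal $\sigma$, regarded as a subset of $C$, is determinate for $H_\delta$, with probability $\delta/m$. Put $\chi_\sigma=1_\sigma-1/m$ on $Y$, and define $g_\sigma$ on $B$ by

$$g_\sigma(x)=m1_\sigma(x)-3,\qquad g_\sigma(\{x,x'\})=-\frac{1-\theta}{\theta}\binom m2\chi_\sigma(x)\chi_\sigma(x').$$

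Then $|g_\sigma|\le m^2/\theta$. Let $\tau$ be a transversal and $s=|\sigma\cap\tau|$. The expectation of $g_\sigma$ under the generator of $G_\theta$ belonging to $\tau$ is

$$(1-\theta)\Big(s-3-\sum_{\{x,x'\}\in W(\tau)}\chi_\sigma(x)\chi_\sigma(x')\Big).$$

We have $\sum_{x\in\tau}\chi_\sigma(x)=s-1$ and $\sum_{x\in\tau}\chi_\sigma(x)^2\le s+1$. The sum over pairs is therefore at least

$$\tfrac12(s^2-3s)=s-3+\tfrac12(s-2)(s-3)\ \ge\ s-3,$$

because $s$ is an integer. So $g_\sigma$ has nonpositive expectation throughout $G_\theta$, and $(\theta/m^2)g_\sigma(x)1_\sigma(y)$ is a test.

Now average $g_\sigma(x)1_\sigma(y)$ over a uniformly random $\sigma$.

- For $y\in M$ the average is zero.
- For $y\in Y$ and $x\in W$ it is zero as well. One point of $x$ lies in a column containing neither $y$ nor the other point, and its factor $\chi_\sigma$ is independent of the rest and has mean zero.
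- For $x,y\in Y$ it equals $m\Pr(x,y\in\sigma)-3/m$, which is at least $1_D(x,y)-3/m$.

Since $P(B\times Y)=\delta$, we obtain $(m^2/\theta)v(P)\ge P(D)-3\delta/m$. □

The idea behind (d) is familiar from random access codes (Ambainis et al. 2002): a single point of $\sigma$ cannot help us to predict $\sigma$ in two different columns.

### 3.2 WEAK INDEPENDENCE FOR MANY COPIES

Weak independence speaks only about events, whereas tests involve arbitrary functions. A law of large numbers closes this gap. Such laws are known under stronger irrelevance assumptions (e.g. Cozman 2008). The version below needs only the factorization of rectangles.

Throughout this section $K=J\bowtie H$, where $J$ and $H$ are polytopes. For $P\in K^{(L)}$, let $\bar P\in K$ be the average of the $L$ marginals of $P$.

**Lemma 3.3** Let $I$ satisfy weak independence, let $N\ge1$ be an integer, and let $L\ge2N^6$. Then $v(\bar P)\le4/N$ for every $P\in I(K^{(L)})$.

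**Proof:** By symmetry it suffices to consider a test $g(x)1_F(y)$. Let $q$ be the probability of $F$ under $H$. Write states as $(x_i,y_i)_{i\le L}$, and put $Z=\frac1L\sum_ig(x_i)1_F(y_i)$.

Fix $S\subseteq\{1,\dots,L\}$. Let $\Omega_S$ be the event that $y_i\in F$ exactly for $i\in S$, and let $q_S=q^{|S|}(1-q)^{L-|S|}$. Put $z_i=g(x_i)$ for $i\in S$, and $z_i=0$ otherwise.

For a nonempty index set $T$, let $E_T$ be the event that the $z_i$ with $i\in T$ have average at least $1/N$. This event depends only on $(x_i)_{i\in T}$. If each $x_i$ has its distribution in $J$, the average is at least $-1$ and has nonpositive expectation. By Markov's inequality, $E_T$ then has probability at most $(1+1/N)^{-1}$.

Let $T_1,\dots,T_{N^2}$ be disjoint. After reordering coordinates, $K^{(L)}$ is the $\bowtie$-product of the sets $J^{(|T_j|)}$, the remaining copies of $J$, and $L$ copies of $H$. Repeated use of weak independence gives

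$$P\Big(\Omega_S\cap\bigcap_jE_{T_j}\Big)\le q_S(1+1/N)^{-N^2}\le q_S/N.\tag{4}$$

Choose the disjoint sets $T_j$ uniformly at random, each of size $2N^4$. Consider a fixed state in $\Omega_S$ with $Z\ge2/N$. The average of the $z_i$ over $T_j$ has mean $Z$ and variance at most $1/(2N^4)$. By Chebyshev's inequality, the state lies outside $E_{T_j}$ with probability at most $1/(2N^2)$. It therefore lies in all the $E_{T_j}$ with probability at least $1/2$.

Averaging (4) yields $P(\Omega_S\cap\{Z\ge2/N\})\le2q_S/N$. Summing over $S$, we get $P(Z\ge2/N)\le2/N$. As $Z\le1$, the expectation of $Z$ is at most $4/N$. This is the expectation of the test under $\bar P$. □

**Lemma 3.4** If $I$ satisfies weak independence and joint irrelevant information, or if $I$ is factorizing, then $I$ satisfies screening.

**Proof:** Let $P_0\in I(K)$. In the first case, (3) and induction give, for every $L$, some $P\in I(K^{(L)})$ all of whose marginals are $P_0$. By Lemma 3.3, $v(P_0)\le4/N$ for every $N$.

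In the second case, let $g(x)1_F(y)$ be a test, and let $q$ be the probability of $F$. The function $1+g$ is nonnegative and has expectation at most $1$ throughout $J$. Hence $P_0((1+g)1_F)\le q=P_0(1_F)$. □

Without (3), we cannot prescribe the marginals of a selected measure on many copies. We can still force an event to occur in a noticeable fraction of them. The device is amplification by conjunctions and disjunctions, as in Moore and Shannon (1956) and Valiant (1984).

**Lemma 3.5** Let $I$ satisfy weak independence. Let $E$ be an event, and let $N,r$ be positive integers with $(1-\overline I(K)(E))^r\le1/(8N^6)$. Then there is $Q\in K$ such that

$$Q(E)\ge\frac1{2r},\qquad v(Q)\le\frac4N,\qquad Q(E')\le\overline I(K)(E')\ \text{ for all events }E'.$$

**Proof:** Put $l=2N^6$. Under $I(K^{(r)})$, the event that $E$ occurs in none of the $r$ copies has lower probability $(1-\overline I(K)(E))^r\le1/(4l)$. Its complement thus has upper probability at least $1-1/(4l)$.

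Divide $rl$ copies into $l$ groups of size $r$. The event that $E$ occurs in every group has upper probability at least $(1-1/(4l))^l\ge3/4$. Choose $P\in I(K^{(rl)})$ giving it probability at least $1/2$, and let $Q=\bar P$.

The expected number of occurrences of $E$ is at least $l/2$, which proves the first claim. The second is Lemma 3.3. The third is weak independence, applied to $E'$ in one copy and the sure event in the others. □

### 3.3 THE LOWER BOUNDS

**Theorem 3.6** Let $I$ be representation independent, and suppose that it satisfies one of the following:

(i) weak independence and joint irrelevant information;

(ii) factorization;

(iii) screening.

Then there are polytopes $J_\nu\to J$ and an event $E$, on a space of at most 2240 states, such that

$$\limsup_\nu\ \overline I(J_\nu)(E)<\overline I(J)(E).$$

In particular, $I$ is not continuous.

**Proof:** By Lemma 3.4 we may assume (iii). Take $m=4$, so that $|B\times C|=112\cdot20=2240$.

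Suppose first that $\overline I(U\bowtie H_\delta)(E_1)\le3/4$ for all $\delta\in(0,1)$. By (2) these polytopes converge to $U\bowtie H_0$ as $\delta\to0$, and the claim follows from Lemma 3.2(a).

Otherwise fix $\delta$ with $\overline I(U\bowtie H_\delta)(E_1)>3/4$. Screening and parts (b) and (c) of Lemma 3.2 give

$$\overline I(G_0\bowtie H_\delta)(D)>3\delta/4 .$$

Screening and part (d) give $\overline I(G_\theta\bowtie H_\delta)(D)\le3\delta/4$ for all $\theta\in(0,1)$. Let $\theta\to0$. □

We now assume weak independence only. For integers $k,n\ge1$, let $\Lambda_k(n)\in[0,\infty]$ be the least constant such that

$$|\overline I(J)(E)-\overline I(J')(E)|\le\Lambda_k(n)\,d(J,J')^{1/k}$$

for all polytopes and events on spaces with at most $n$ states. Since $d\le1$, a Hölder bound with any positive exponent implies one with exponent $1/k$ for some $k$.

**Theorem 3.7** Let $I$ be representation independent and satisfy weak independence. For every $k$ and all sufficiently large $n$,

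$$\Lambda_k(n)\ge\exp\big(10^{-6}\,n^{1/6}/k^3\big).$$

**Proof:** Assume that $\Lambda=\Lambda_k(n)$ is finite. Let $m=\lfloor n^{1/6}\rfloor$, and take $n$ so large that $m\ge400k$. The spaces $B_0\times C$ and $B\times C$ have at most $n$ states. Put

$$R=\lceil\max(\Lambda,m)\rceil,\qquad\delta=R^{-2k},\qquad\theta=R^{-k(2k+2)}.$$

By Lemma 3.2(a) and (2),

$$\overline I(U\bowtie H_\delta)(E_1)\ge1-\Lambda R^{-2}\ge1-1/R.$$

Apply Lemma 3.5 to $E_1$ with $N=R^{2k+2}$ and $r=25k$. This is permitted because $8N^6\le R^{12k+13}\le R^r$. For the resulting measure $Q$, Lemma 3.2(b) gives

$$\overline I(U\bowtie H_\delta)(E_2)\ge Q(E_2)\ge\frac{\delta}{50k}-\frac{4m}{N}\ge\frac\delta{50k}-\frac{4\delta}R\ge\frac\delta{100k}.$$

We have $\Lambda\theta^{1/k}\le\delta/R$. Hence Lemma 3.2(c) and (2) imply

$$\overline I(G_\theta\bowtie H_\delta)(D)\ge b:=\frac\delta{200k}.$$

Apply Lemma 3.5 again, now to $D$, with $N=R^{10k^2}$ and $r=\lceil61k^2(\ln R)/b\rceil$. This is permitted because $(1-b)^r\le R^{-61k^2}\le1/(8N^6)$. Note that $r\le62k^2(\ln R)/b$, and that

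$$N\theta\delta=R^{8k^2-4k}\ge R^4\ge4m^3.$$

For the new measure $Q$, Lemma 3.2(d) therefore gives

$$\frac{\delta}{24800\,k^3\ln R}\le\frac1{2r}\le Q(D)\le\frac{3\delta}m+\frac{4m^2}{\theta N}\le\frac{4\delta}m .$$

Thus $\ln R\ge m/(10^5k^3)$. Since $R\le\max(\Lambda,m)+1$, the theorem follows for large $n$. □

For comparison, $I_{me}$ has $\Lambda_3(n)=O(\sqrt{\log n})$. To see this, let $t=d(J,J')\le1/2$, and let $P,P'$ be the two entropy maximizers. Measures at distance at most $t$ differ in entropy by at most $\omega=t\ln n+h(t)$, where $h$ is binary entropy. So a measure $Q\in J$ within distance $t$ of $P'$ has entropy within $2\omega$ of that of $P$. The Pythagorean inequality for relative entropy and Pinsker's inequality (Cover & Thomas 2006) give $d(P,Q)\le\sqrt\omega$. Hence $d(P,P')\le t+\sqrt\omega$.

## 4 STABLE VARIANTS OF MAXIMUM ENTROPY

### 4.1 WHAT IS LEFT TO GAIN

The discontinuity in Theorem 3.6 is a sudden loss of precision: a probability that is excluded along a sequence becomes possible in the limit. The function $\tilde I_{me}$ has a second defect, which is more serious. The following example is adapted from Example 4.7 of (Jaeger 1998).

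**Example 4.1** On $\{a_1,a_2,a_3\}$ let $J_t$ be given by $P(a_1)+(1-t)P(a_2)\ge0.6$. For $0<t\le0.2$ no two states can be merged, and $\tilde I_{me}$ selects the uniform measure. It infers $P(\{a_1,a_2\})=2/3$. For $t=0$ the states $a_1,a_2$ are merged, and it infers $P(\{a_1,a_2\})=0.6$. Thus an arbitrarily small perturbation refutes the conclusion $P(\{a_1,a_2\})<0.65$.

This defect can be removed while keeping the independence principles of section 2 and the precision of $\tilde I_{me}$. Write $S_J$ for the coarsest partition over which $J$ is defined (Jaeger 1998, Theorem 4.4). Call $J$ *reduced* if every state has positive probability under some member of $J$, and $S_J$ consists of singletons.

Let $Z_A\subseteq\mathcal K(A)$ consist of the sets that are not reduced, together with those of the form $J\bowtie H$ under some bijection $A\cong B\times C$ with $|B|,|C|\ge2$. From here on, $B$ and $C$ again denote arbitrary state spaces.

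**Theorem 4.2** Each $Z_A$ is closed and nowhere dense. For any positive numbers $\epsilon_2,\epsilon_3,\dots$ there are representation independent selection functions $I_1,I_2$ with the following properties.

(a) Both have closed convex values and satisfy joint irrelevant information. Both agree with $I_{me}$ on every $J\in\mathcal K(A)$ with $d(J,Z_A)\ge\epsilon_{|A|}$.

(b) $I_1$ is continuous.

(c) $I_2$ is upper semicontinuous and factorizing, and hence satisfies weak independence and screening. All members of $I_2(J)$ have the same restriction to $S_J$.

### 4.2 THE CONSTRUCTION

We first describe how reduction interacts with products. Suppose that $J\in\mathcal K(A)$ has full support, so that it contains a strictly positive measure. Let $\mathcal N(J)$ be the set of vectors $z\in\mathbf R^A$ with sum zero such that $P\in J$, $t\in\mathbf R$ and $P+tz\in\Delta A$ imply $P+tz\in J$.

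It suffices to check this condition for strictly positive $P\in J$ and all sufficiently small $|t|$. Indeed, on a segment of strictly positive measures in direction $z$, the part lying in $J$ is then both open and closed. The general case follows by mixing with a strictly positive member of $J$ and passing to the limit.

This local criterion and the convexity of $J$ show that $\mathcal N(J)$ is a linear subspace. The criterion also gives, for sets with full support and surjective $f$,

$$z\in\mathcal N(f^*J')\iff f_*z\in\mathcal N(J'),\tag{5}$$

$$z\in\mathcal N(J\bowtie H)\iff z{\restriction}B\in\mathcal N(J)\ \text{ and }\ z{\restriction}C\in\mathcal N(H).\tag{6}$$

The implications from right to left are immediate. For the converses, apply the criterion to a strictly positive lift in (5), and to a product of strictly positive measures in (6).

Put $a\sim a'$ if $e_a-e_{a'}\in\mathcal N(J)$. The kernel of $f_*$ is spanned by the differences $e_a-e_{a'}$ with $f(a)=f(a')$. So $J$ is defined over $f$ exactly when each fibre of $f$ lies in one class of $\sim$.

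For general $J$, first delete the states that are null under all its members. If $J$ is defined over $f$, these states form a union of fibres of $f$. The partition $S_J$ therefore consists of the classes of $\sim$ and, if there are null states, one block containing them.

Let $\kappa_J$ be the quotient map by $\sim$ on the support, and let $J^\circ$ be the image of $J$. We understand $\kappa_J^*X$ to contain only measures that vanish off the support. By (5), $J^\circ$ is reduced. Also by (5), if $J$ is defined over $f$, then $J$ and $f_*J$ have the same reduction, with $\kappa_J=\kappa_{f_*J}\circ f$. By (6),

$$(J\bowtie H)^\circ=J^\circ\bowtie H^\circ,\qquad\kappa_{J\bowtie H}=\kappa_J\times\kappa_H.\tag{7}$$

In particular, a product is reduced exactly when both factors are.

The next lemma is a form of the uniqueness of direct sum decompositions of convex bodies (see Schneider 2014).

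**Lemma 4.3** Let $K\in\mathcal K(A)$ be reduced. Suppose that $K=J_1\bowtie J_2$ and $K=H_1\bowtie H_2$ under two product decompositions of $A$. Then there is a common refinement $A\cong\prod_{i,j\in\{1,2\}}A_{ij}$, and there are reduced sets $K_{ij}\in\mathcal K(A_{ij})$, such that $J_i=K_{i1}\bowtie K_{i2}$ and $H_j=K_{1j}\bowtie K_{2j}$.

**Proof:** Let $V$ be the space of vectors with sum zero, taken modulo $\mathcal N(K)$. Fix $a_0\in A$, and let $\psi(P)\in V$ be the class of $P-e_{a_0}$. We identify states with point masses. The affine map $\psi$ is injective on $A$, the set $\psi(A)$ spans $V$, and $P\in K$ holds exactly when $\psi(P)\in\psi(K)$.

By (6), passing to marginals identifies $V$ with the direct sum $V_1\oplus V_2$ of the corresponding spaces for $J_1$ and $J_2$. Both $\psi(A)$ and $\psi(K)$ are the Cartesian products of their projections to these summands. The second decomposition gives $V=V_1'\oplus V_2'$ in the same way.

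Every edge of a product of two polytopes is parallel to one of the factors. So every edge of $\mathrm{conv}\,\psi(A)$ is parallel to some $V_{ij}=V_i\cap V_j'$. The edge directions span $V$, whence $V=\bigoplus V_{ij}$.

A set that is a product for both decompositions is the product of its four projections to the $V_{ij}$. Indeed, given four elements, we can first combine components along $V_1'\oplus V_2'$ and then along $V_1\oplus V_2$.

Let $A_{ij}$ be the projection of $\psi(A)$ to $V_{ij}$. Let $K_{ij}$ consist of the measures on $A_{ij}$ whose mean lies in the projection of $\psi(K)$. As $J_i$ is reduced, its state space is identified with the projection of $\psi(A)$ to $V_i$, which is $A_{i1}\times A_{i2}$. A measure on this space belongs to $J_i$ exactly when its mean lies in the projection of $\psi(K)$ to $V_i$. This says that $J_i=K_{i1}\bowtie K_{i2}$. The same argument applies to $H_j$, and the $K_{ij}$ are reduced by (7). □

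**Proof of Theorem 4.2:** *The exceptional sets.* For $|A|\ge2$, the set $Z_A$ is the union of finitely many pieces. They are the images of the following maps:

1. $J'\mapsto f_*J'$, for an injection $f$ into $A$ from a set with $|A|-1$ elements;
2. $J'\mapsto f^*J'$, for a surjection $f$ from $A$ onto such a set;
3. $(J,H)\mapsto J\bowtie H$, for a nontrivial product decomposition of $A$.

These maps are continuous injections of compact spaces. Hence $Z_A$ is closed, and each map is a homeomorphism onto its piece.

Every member of $Z_A$ contains a measure with a zero entry. For the third type, take a vertex of a set of couplings, which has at most $|B|+|C|-1$ nonzero entries. On the other hand, mixing any $J$ with a little of $u_A$ gives a nearby set of strictly positive measures. So $Z_A$ is nowhere dense.

*The inductive requirements.* We define nonempty closed convex sets $I_i(J)\subseteq J$ by induction on $|A|$, working on $\{1,\dots,n\}$ and transporting along bijections. For $|A|=1$ there is no choice. We maintain equivariance, the continuity assertions in (b) and (c), and the rule

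$$I_i(J)=\kappa_J^*\,I_i(J^\circ).\tag{8}$$

For reduced sets we also maintain that $I_2$ is single-valued, and that

$$I_1(J\bowtie H)=I_1(J)\bowtie I_1(H),\qquad I_2(J\bowtie H)=I_2(J)\otimes I_2(H).\tag{9}$$

These requirements imply the stated principles. If $J$ is defined over $f$, then (8) gives $I_i(J)=f^*I_i(f_*J)$, and hence (1). By (7) and (8), the first equation in (9) holds for all $J,H$. This implies (3) for $I_1$.

For arbitrary $J,H$, let $p,p'$ be the measures selected by $I_2$ for $J^\circ,H^\circ$. Then

$$I_2(J\bowtie H)=(\kappa_J\times\kappa_H)^*\{p\otimes p'\}.\tag{10}$$

The members of this set have their marginals in $I_2(J)$ and $I_2(H)$, and it contains all products of such marginals. This gives (3). For functions $g,h\ge0$, the largest expectation of $g(x)h(y)$ over this set is

$$\sum_{s,s'}p(s)p'(s')\,\big(\max_sg\big)\big(\max_{s'}h\big),$$

where $s,s'$ range over the classes. This expression factorizes, and so does its analogue with minima. The function $\tilde I_{me}$ also satisfies (10), so this paragraph justifies its independence entries in Table 1 as well.

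*Definition on $Z_A$.* Use (8) for sets that are not reduced, and (9) for reduced products. The right-hand sides involve only smaller state spaces. The result does not depend on the product decomposition used. By Lemma 4.3 and the induction hypothesis, two decompositions both give the $\bowtie$-product, or the $\otimes$-product, of the four sets $I_i(K_{j j'})$. In particular, the definition is equivariant.

On pieces of the first two types, (8) gives $I_i(f_*J')=f_*I_i(J')$ and $I_i(f^*J')=f^*I_i(J')$. The continuity assertions are therefore inherited. On pieces of the third type, $I_1$ is continuous by (2).

For $I_2$, equation (10) says that $P\in I_2(J\bowtie H)$ exactly when its marginals lie in $I_2(J)$ and $I_2(H)$, and the partitions $S_J,S_H$ are independent under $P$. Let $J_\nu\to J$, $H_\nu\to H$ and $P_\nu\to P$, with $P_\nu\in I_2(J_\nu\bowtie H_\nu)$. By induction, the marginals of $P$ are selected.

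Pass to a subsequence on which $S_{J_\nu}$ and $S_{H_\nu}$ are constant. These two partitions are independent under $P$. Being defined over a fixed partition is a closed condition, so they refine $S_J$ and $S_H$. Hence $P\in I_2(J\bowtie H)$.

There are finitely many closed pieces, so the continuity assertions hold on all of $Z_A$.

*Extension to $\mathcal K(A)$.* We use the extension method of Dugundji (1951). Let $O=\mathcal K(A)\setminus Z_A$ and $\rho(J)=d(J,Z_A)$. Choose a locally finite continuous partition of unity $(\phi_j)$ on the metric space $O$, such that each $\phi_j$ vanishes outside the ball of radius $\rho(K_j)/2$ about some $K_j\in O$. Let $J_j\in Z_A$ be nearest to $K_j$. Then

$$\phi_j(J)>0\quad\Longrightarrow\quad d(J,J_j)\le3\rho(J).\tag{11}$$

For $i=1$ let $X_j=I_1(J_j)$. For $i=2$ let $X_j$ be a one-element subset of $I_2(J_j)$. For $J\in O$ form the Minkowski combination

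$$X(J)=\sum_j\phi_j(J)X_j.$$

Let $X'(J)$ be the convex hull of the image of $X(J)$ under Euclidean nearest-point projection onto $J$. With $t=\min(1,\rho(J)/\epsilon_{|A|})$, define

$$I_i(J)=t\,I_{me}(J)+\frac{1-t}{|A|!}\sum_\pi\pi_*^{-1}X'(\pi_*J),$$

where $\pi$ ranges over the permutations of $A$.

This is a closed convex subset of $J$, and it is a singleton for $i=2$. The definition is equivariant and has the agreement property in (a). It is continuous on $O$, because $I_{me}$ is continuous and nearest-point projection is jointly continuous in the point and the convex set. The members of $O$ are reduced and are not nontrivial products, so (8) and (9) impose nothing on them.

It remains to consider a sequence $J^\nu\in O$ converging to some $J\in Z_A$. By (11), the sets $J_j$ that contribute to $X(J^\nu)$ converge uniformly to $J$.

- For $i=1$, the contributing $X_j$ converge uniformly to the convex set $I_1(J)$. Hence so does $X(J^\nu)$.
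- For $i=2$, the closed graph on $Z_A$ and compactness show that the distance from the contributing points to $I_2(J)$ tends uniformly to zero. By convexity, the same holds for the point $X(J^\nu)$.

In both cases the points of $X(J^\nu)$ approach $J$. Since $J^\nu\to J$, projection onto $J^\nu$ moves them by an amount that tends uniformly to zero. The same argument applies to each $\pi_*J^\nu$, the function $I_i$ is equivariant on $Z_A$, and $t\to0$.

Thus $I_1(J^\nu)\to I_1(J)$, and all limit points of $I_2(J^\nu)$ lie in $I_2(J)$. This completes the induction. □

## 5 CONCLUSION

The discontinuity of $\tilde I_{me}$ has two components. One is the reversal of conclusions under small perturbations. It is due to the particular construction, and $I_2$ removes it without giving up representation independence, factorization, joint irrelevant information or precision. The other is the sudden loss of precision. It occurs in every representation independent function that satisfies weak independence and joint irrelevant information, or merely screening. The function $I_1$ shows that it disappears when the independence default is dropped.

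We have not decided whether weak independence alone, or together with the one-sided irrelevant information principle, is compatible with representation independence and mere continuity. A function with these properties would have to violate screening and to exclude some products of its own selections. By Theorem 3.7, its Hölder constants would be infinite or exponential in a power of the number of states.
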